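\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\def\vec{\mathrm{vec}}
\def\vech{\mathrm{vech}}
\def\cov{\mathrm{cov}}
\def\mR{\mathbb{R}}
\def\mF{\mathcal{F}}
\def\mM{\mathcal{M}}

\title{A Short Proof for the EM Algorithm with Rare Events}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the Expectation-Maximization (EM) algorithm for a two-class Gaussian mixture whose minor class probability vanishes as the sample grows. Li, Zhou and Wang (2024) explained its slow convergence by finding the limit in probability of the Jacobian of the EM map, a matrix of 25 blocks. We give a short proof of their theorem. After the class probability is cancelled, each class is updated by a weighted average, whose derivative is essentially a weighted covariance. One law of large numbers, using first moments only, then gives all the blocks together. The proof needs no lower bound on the class probability, and it covers every parameter value for which a finite limit exists. It also corrects the signs of two blocks in the arXiv statement. The companion theorem for partially labeled data follows in the same way.
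\end{abstract}

\noindent\textbf{Keywords:} Rare Events Data, Gaussian Mixture Model, EM Algorithm, Contraction Operator, Importance Sampling

\section{Introduction}

This article concerns the computation of a mixture model when one of its two classes is rare. Following \citet{wang2020}, rarity is modeled by letting the minor class probability $\alpha$ tend to $0$ as the sample size $N$ grows. When the class labels are unobserved, the usual tool is the EM algorithm. It iterates a map $\mF$, and its local speed is governed by the Jacobian $\dot\mF$, also called the contraction operator.

For fixed class probabilities, this operator has a long history. \citet{dempster1977} identified it with the fraction of missing information. \citet{peters1978} and \citet{redner1984} studied its large sample limit for mixtures. \citet{xu1996} and \citet{ma2000} related the speed of EM for a Gaussian Mixture Model (GMM) to the overlap of the components. With partially labeled data, \citet{sula2022} showed that the labels multiply the contraction coefficient of the population algorithm by an explicit factor.

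Much less is known for rare events. \citet{naim2012} observed by simulation that small class probabilities slow the algorithm down. \citet{li2024} then obtained the limit of the whole contraction operator when $\alpha\to0$ and $N\alpha\to\infty$. This is their main theorem. They also obtained its analogue for a Mixed EM (MEM) algorithm, which uses some labeled data. The only earlier proofs we know are in their Appendices A.1--A.2, which they describe as ``heavily involved''.\footnote{We work from the main text of the arXiv version, and all comparisons refer to it. We have not examined those appendices and use no result from that paper in our proofs.} There appear to be two difficulties. The operator has 25 blocks, and the minor class updates are ratios whose numerators and denominators, as sample averages, both vanish.

We avoid both. Cancelling $\alpha$ from the ratios leaves weights that have a nonzero limit at $\alpha=0$. Treating the mean and covariance of a class as one vector lets a single use of the quotient rule cover both classes. Finally, replacing the few minor class observations by major class ones reduces every limit to the ordinary weak law of large numbers. The tools are classical. The cancelled form of the update appears in \citet{peters1978}. At $\alpha=0$ it is self-normalized importance sampling \citep{geweke1989}, and its derivative is the familiar likelihood ratio gradient \citep{glynn1990}. The replacement of observations is a textbook coupling. Our observation is that these tools suffice in the rare events limit.

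We thus make two contributions. First, we prove the main theorem of \citet{li2024} with no variance calculation, no expansion in $\alpha$, and no block-by-block estimates. The entire proof is Appendix A.1. Second, the same argument gives their MEM theorem and the exact limiting spectral radius of both algorithms. Section 2 treats unlabeled data and Section 3 treats partially labeled data. Section 4 compares the limits with published simulations, and Section 5 concludes. The proofs are in the Appendix.

\section{Unsupervised Learning}

\subsection{Problem Setup}

Let $(X_i,Y_i)$, $1\le i\le N$, be independent pairs. The label $Y_i\in\{0,1\}$ is latent, with $P(Y_i=1)=\alpha\in(0,1)$. Given $Y_i=k$, the feature $X_i\in\mR^p$ has the normal density $\phi_k$ with mean $\mu_k$ and positive definite covariance $\Sigma_k$. Hence $X_i$ has density $f=\alpha\phi_1+(1-\alpha)\phi_0$. Only $\alpha$ varies with $N$.

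Let $D$ be the duplication matrix, so that $D\,\vech(A)=\vec(A)$ for symmetric $A$. Put $\theta_k=(\mu_k^\top,\vech(\Sigma_k)^\top)^\top\in\mR^d$ with $d=p(p+3)/2$, and $\theta=(\alpha,\theta_0^\top,\theta_1^\top)^\top$. For functions $g$ and $h$ of $x\in\mR^p$, write
\[
P_Ng=N^{-1}\sum_{i=1}^Ng(X_i),\qquad E_kg=\int g\phi_k\,dx,\qquad
\cov_k(g,h)=E_k(gh^\top)-(E_kg)(E_kh)^\top .
\]
A dot denotes the derivative $\partial/\partial\theta^\top$, with the data held fixed. All derivatives are evaluated at the true parameter.

\subsection{The EM Algorithm}

Define $w_k=\phi_k/f$. The posterior probabilities of the two classes are $\pi=\alpha w_1$ and $1-\pi=(1-\alpha)w_0$. The map studied by \citet{li2024} replaces $\alpha$ by $P_N\pi$, and replaces $\theta_k$ by the average of
\[
T_k(x)=\Big(x^\top,\ \vech\big\{(x-\mu_k)(x-\mu_k)^\top\big\}^\top\Big)^\top
\]
weighted by the posterior probability of class $k$. The factors $\alpha$ and $1-\alpha$ cancel from these weighted averages. The map is therefore $\mF=(\mF_\alpha,\mF_0^\top,\mF_1^\top)^\top$, where
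\begin{equation}\label{eq:map}
\mF_\alpha=\alpha P_Nw_1,\qquad \mF_k=\frac{P_N(w_kT_k)}{P_Nw_k},\quad k\in\{0,1\}.
\end{equation}

\subsection{Numerical Convergence Analysis}

We state the limit with the constants of \citet{li2024}. Write $\delta_k=\mu_1-\mu_k$, $\gamma_k=\Sigma_k^{-1}(x-\mu_k)$ and $V=\vech\{(x-\mu_1)(x-\mu_1)^\top\}$. For $k\in\{0,1\}$, the constants are
\begin{align*}
\Delta_{\Sigma_0\alpha}&=-\vech(\Sigma_1-\Sigma_0+\delta_0\delta_0^\top),\\
\Delta_{\mu_1\alpha}&=-\int(x-\mu_1)\,\frac{\phi_1^2}{\phi_0}\,dx,\qquad
\vech(\Delta_{\Sigma_1\alpha})=-\int\{V-\vech(\Sigma_1)\}\,\frac{\phi_1^2}{\phi_0}\,dx,\\
\Delta_{\mu_1\Sigma_k}&=(-1)^{k+1}E_1\{(x-\mu_1)\vec(\gamma_k\gamma_k^\top)^\top\}D/2,\\
\Delta_{\Sigma_1\mu_k}&=(-1)^{k+1}\big\{E_1(V\gamma_k^\top)-\vech(\Sigma_1)\delta_k^\top\Sigma_k^{-1}\big\},\\
\Delta_{\Sigma_1\Sigma_k}&=\Big[E_1\{V\vec(\gamma_k\gamma_k^\top)^\top\}
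-\vech(\Sigma_1)\vec\{\Sigma_k^{-1}(\Sigma_1+\delta_k\delta_k^\top)\Sigma_k^{-1}\}^\top\Big]D/2 .
\end{align*}
The function $\log(\phi_1^2/\phi_0)$ equals $-x^\top(2\Sigma_1^{-1}-\Sigma_0^{-1})x/2$ plus an affine function. Thus the two integrals in the second line converge absolutely if and only if
\begin{equation}\label{eq:C}
2\Sigma_1^{-1}-\Sigma_0^{-1}\ \text{ is positive definite}. \tag{C}
\end{equation}
The following theorem is proved in Appendix A.1.

\begin{theorem}\label{thm:em}
Suppose that $\alpha\to0$ as $N\to\infty$, and that the constants above exist, that is, \eqref{eq:C} holds. Then
\[
\dot\mF(\theta)\to_p\mM=
\begin{pmatrix}
1&0&0&0&0\\
\mu_0-\mu_1&0&0&0&0\\
\Delta_{\Sigma_0\alpha}&0&0&0&0\\
\Delta_{\mu_1\alpha}&-\Sigma_1\Sigma_0^{-1}&\Delta_{\mu_1\Sigma_0}&I_p&\Delta_{\mu_1\Sigma_1}\\
\vech(\Delta_{\Sigma_1\alpha})&\Delta_{\Sigma_1\mu_0}&-\Delta_{\Sigma_1\Sigma_0}&\Delta_{\Sigma_1\mu_1}&\Delta_{\Sigma_1\Sigma_1}
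\end{pmatrix}.
\]
Without \eqref{eq:C}, the convergence still holds for all blocks other than $(4,1)$ and $(5,1)$.
\end{theorem}

The first row shows that $\mM$ has the eigenvalue $1$, which is the explanation of slow convergence given by \citet{li2024}. Our statement differs from their Theorem 1 in three respects.

First, it does not assume $N\alpha\to\infty$. Second, their blocks $(5,3)$ and $(5,5)$ are printed as $\Delta_{\Sigma_1\Sigma_0}$ and $-\Delta_{\Sigma_1\Sigma_1}$, and both signs must be reversed. For example, when $p=1$ we have $\Delta_{\Sigma_1\Sigma_1}=(3-1)/2=1$, so the printed corner entry is $-1$, whereas the limit is $+1$. The positive sign is the natural one. At $\alpha=0$, the update $\mF_1$ reweights a sample from $\phi_0$ by $\phi_1/\phi_0$, and so it estimates whatever value of $\theta_1$ it was given.

Third, \eqref{eq:C} is only implicit in their statement, through the finiteness of $\mM$. Stating it loses nothing, as the next result shows. Its proof is in Appendix A.3.

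\begin{proposition}\label{prop:sharp}
If $\alpha\to0$ and \eqref{eq:C} fails, then $\|\dot\mF(\theta)\|\to_p\infty$.
\end{proposition}

\section{Semi-Supervised Learning}

\subsection{Partially Labeled Sample}

Suppose that we also observe $m$ independent labeled pairs $(X_i^*,Y_i^*)$, each distributed as $(X_1,Y_1)$. Put $\alpha_1=\alpha$ and $\alpha_0=1-\alpha$. The labeled counterpart of $P_N(w_kg)$ is
\[
Q_kg=(N\alpha_k)^{-1}\sum_{i=1}^mI(Y_i^*=k)\,g(X_i^*).
\]

\subsection{The MEM Algorithm}

The MEM algorithm pools the two samples, using $I(Y_i^*=k)$ as the posterior probability of a labeled observation. Its map $\mF^*$ has components
\begin{equation}\label{eq:mem}
\mF^*_\alpha=\frac{N\mF_\alpha+\sum_{i=1}^mY_i^*}{N+m},\qquad
\mF^*_k=\frac{P_N(\alpha_kw_kT_k)+\alpha_kQ_kT_k}{P_N(\alpha_kw_k)+\alpha_kQ_k1},\quad k\in\{0,1\}.
\end{equation}

\subsection{Numerical Convergence Analysis}

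Let $J=\partial\mF^*/\partial\theta^\top$. As in \citet{li2024}, and as the one exception to our dot notation, $\dot\mF^*(\theta)$ denotes $J$ with its blocks $(4,1)$ and $(5,1)$ multiplied by $\alpha$. Their second theorem, with the same two signs corrected, reads as follows. It is proved in Appendix A.2.

\begin{theorem}\label{thm:mem}
Suppose that $\alpha\to0$, $N\alpha\to\infty$ and $m/N\to\kappa\in[0,\infty)$. Then $\dot\mF^*(\theta)\to_p\mM^*$, where $\mM^*$ is $\mM/(1+\kappa)$ with the blocks $(4,1)$ and $(5,1)$ replaced by $0$. Condition \eqref{eq:C} is not required.
\end{theorem}

Rescaling two blocks can change the eigenvalues, so it is useful to return to the Jacobian $J$ itself. Let $\rho$ denote the spectral radius. The next result is proved in Appendix A.3.

\begin{proposition}\label{prop:radius}
Under the assumptions of Theorem \ref{thm:mem}, $\rho(J)\to_p(1+\kappa)^{-1}$. In particular, taking $m=0$ gives $\rho\{\dot\mF(\theta)\}\to_p1$, whether or not \eqref{eq:C} holds.
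\end{proposition}

The limiting spectral radius is thus the unlabeled fraction of the sample. \citet{li2024} suggested on numerical grounds that a large $\kappa$ may be needed to bring it below $1$. In the limit, every $\kappa>0$ suffices. The factor $(1+\kappa)^{-1}$ agrees with that of \citet{sula2022} evaluated at the true parameter.

\section{Numerical Studies}

We ran no new experiments, but Proposition \ref{prop:radius} can be compared with Table 1 of \citet{li2024}. Their design has $p=1$, $\mu_0=-\mu_1=1.5$, unit variances and $N+m=10^5$. For their smallest class probability, $\alpha=0.1\%$, the reported averages lie within $0.002$ of the limit.

\begin{center}
\begin{tabular}{lcccccc}
\hline
Labeled fraction $m/(N+m)$&0\%&1\%&5\%&10\%&25\%&50\%\\
\hline
Reported spectral radius&0.9992&0.9889&0.9488&0.8989&0.7493&0.5019\\
Limit $(1+\kappa)^{-1}$&1&0.99&0.95&0.90&0.75&0.50\\
\hline
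\end{tabular}
\end{center}

\section{Concluding Remarks}

Once $\alpha$ is cancelled from the EM map, the rare events limit of its contraction operator follows from the quotient rule, dominated convergence and the weak law of large numbers. Two questions remain. First, like the original theorems, our results concern the operator at the true parameter. Transferring them to the maximum likelihood estimator requires a separate argument. Second, we keep the components fixed. If their separation grows as $\alpha\to0$, the limit may be different.

\section*{Appendix A. Technical Details}

Throughout, $N$ is so large that $\alpha\le1/2$. We write $r=\phi_1/\phi_0$ and $e=(1,0,\dots,0)^\top\in\mR^{2d+1}$. Since $f\ge\phi_0/2$ and $f\to\phi_0$ pointwise, we have
\begin{equation}\label{eq:w}
w_0\le2,\quad w_1\le2r,\quad \alpha w_k\le1,\qquad\text{and pointwise}\qquad w_0\to1,\quad w_1\to r,\quad\pi\to0.
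\end{equation}

\subsection*{A.1 Proof of Theorem \ref{thm:em}}

All the probability needed is in one lemma.

\begin{lemma}\label{lem:lln}
Let $\alpha\to0$ and $k\in\{0,1\}$. Let $g_N$ be nonrandom measurable functions with $g_N\to g$ pointwise and $|g_N|\le G$, where $E_kG<\infty$. Then $P_N(w_kg_N)\to_pE_kg$.
\end{lemma}

\begin{proof}
Let $Z_i=X_i$ if $Y_i=0$, and let $Z_i$ be a fresh draw from $\phi_0$ if $Y_i=1$. The $Z_i$ are independent with density $\phi_0$. Put $h=g\phi_k/\phi_0$. As $E_0|h|=E_k|g|<\infty$, the weak law of large numbers gives $N^{-1}\sum_ih(Z_i)\to_pE_kg$. Splitting according to $Y_i=0$ or $Y_i=1$, and using $(1-\alpha)\phi_0w_k=(1-\pi)\phi_k$ and $\alpha\phi_1w_k=\pi\phi_k$, we get
\[
E\big|(w_kg_N)(X_i)-h(Z_i)\big|\le E_k\Big\{\big|(1-\pi)g_N-(1-\alpha)g\big|+\pi|g_N|+\alpha|g|\Big\}.
\]
The integrand is at most $2G$ and tends to $0$ pointwise. By dominated convergence, the difference $P_N(w_kg_N)-N^{-1}\sum_ih(Z_i)$ tends to $0$ in mean.
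\end{proof}

\noindent\textsc{Step 1: Differentiation.}
The normal score $s_k=\partial\log\phi_k/\partial\theta_k$ is given by
$s_k^\top=\big(\gamma_k^\top,\ \vec(\gamma_k\gamma_k^\top-\Sigma_k^{-1})^\top D/2\big)$.
From $\log w_k=\log\phi_k-\log f$ we get $\dot w_k=w_kv_k^\top$, where
\[
v_k^\top=\big(w_0-w_1,\ (\pi-k)s_0^\top,\ (k-\pi)s_1^\top\big).
\]
The product and quotient rules applied to \eqref{eq:map} give
\begin{equation}\label{eq:jac}
\dot\mF_\alpha=P_N\{w_1(e+\alpha v_1)^\top\},\qquad
\dot\mF_k=\frac{P_N(w_kT_kv_k^\top)-\mF_kP_N(w_kv_k^\top)+P_N(w_k\dot T_k)}{P_Nw_k}.
\end{equation}

\medskip
\noindent\textsc{Step 2: The limit.}
By \eqref{eq:w}, we have $v_k^\top\to(1-r,\,-ks_0^\top,\,ks_1^\top)$ and $\alpha v_1\to0$ pointwise. The first entry of $v_k$ is bounded in absolute value by $2+2r$. Its other entries, and all entries of $\alpha v_1$, $T_k$ and $\dot T_k$, are bounded by a polynomial in $x$ that is free of $N$. For any polynomial $H$, we have $E_0(r|H|)=E_1|H|<\infty$, and under \eqref{eq:C} also $E_1(r|H|)=\int|H|\phi_1^2/\phi_0\,dx<\infty$. So Lemma \ref{lem:lln} applies entrywise to every average in \eqref{eq:map} and \eqref{eq:jac}, and \eqref{eq:C} is used only for the first column of $\dot\mF_1$.

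The lemma gives $P_Nw_k\to_p1$ and $\mF_k\to_pE_kT_k=\theta_k$. It also gives $P_N(w_k\dot T_k)\to_pE_k\dot T_k=0$, because the entries of $\dot T_k$ are linear forms in $x-\mu_k$. The remaining two terms in the numerator of $\dot\mF_k$ converge to $\cov_k(T_k,\lim v_k)$. Hence
\begin{equation}\label{eq:limit}
\dot\mF(\theta)\to_p
\begin{pmatrix}
1&0&0\\
-\cov_0(T_0,r)&0&0\\
-\cov_1(T_1,r)&-\cov_1(T_1,s_0)&\cov_1(T_1,s_1)
\end{pmatrix}.
\end{equation}

\medskip
\noindent\textsc{Step 3: Matching the notation.}
We have $\cov_0(T_0,r)=E_1T_0-\theta_0$ and $\cov_1(T_1,r)=\int(T_1-\theta_1)\phi_1^2/\phi_0\,dx$. These give the first column of $\mM$. Next, $E_1V=\vech(\Sigma_1)$, $E_1\gamma_k=\Sigma_k^{-1}\delta_k$ and $E_1(\gamma_k\gamma_k^\top)=\Sigma_k^{-1}(\Sigma_1+\delta_k\delta_k^\top)\Sigma_k^{-1}$. The constant term of $s_k$ does not affect a covariance, so the definitions in Section 2.3 read
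\[
(-1)^{k+1}\cov_1(T_1,s_k)=
\begin{pmatrix}
(-1)^{k+1}\Sigma_1\Sigma_k^{-1}&\Delta_{\mu_1\Sigma_k}\\
\Delta_{\Sigma_1\mu_k}&(-1)^{k+1}\Delta_{\Sigma_1\Sigma_k}
\end{pmatrix}.
\]
Thus the matrix in \eqref{eq:limit} is $\mM$. \qed

\subsection*{A.2 Proof of Theorem \ref{thm:mem}}

Let $J_\alpha,J_0,J_1$ be the derivatives of $\mF^*_\alpha,\mF^*_0,\mF^*_1$, and put $S=\mathrm{diag}(\alpha,I_{2d})$. The block rows of $\dot\mF^*(\theta)$ are $J_\alpha$, $J_0$ and $J_1S$. By Theorem \ref{thm:em}, $J_\alpha=N\dot\mF_\alpha/(N+m)\to_pe^\top/(1+\kappa)$.

For a polynomial $g$, the variable $Q_kg$ has mean $(m/N)E_kg$ and variance at most $mE_k(g^2)/(N^2\alpha_k)\to0$. So $Q_kg\to_p\kappa E_kg$. With Lemma \ref{lem:lln}, this gives $P_Nw_k+Q_k1\to_p1+\kappa$ and $\mF_k^*\to_p\theta_k$. The weights in $\alpha_kQ_k$ are free of $\theta$, so the quotient rule applied to \eqref{eq:mem} gives
\[
J_k=\frac{P_N(w_kT_kb_k^\top)-\mF_k^*P_N(w_kb_k^\top)+P_N(w_k\dot T_k)+Q_k\dot T_k}{P_Nw_k+Q_k1},
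\qquad b_k=\frac{\partial\log(\alpha_kw_k)}{\partial\theta}.
\]
By \eqref{eq:w}, we have pointwise
\[
b_0=v_0-e/(1-\alpha)\to(-r,0,0)^\top,\qquad Sb_1=Sv_1+e\to(1,-s_0^\top,s_1^\top)^\top .
\]
The entries of $b_0$ are bounded by $2r$ plus a fixed polynomial, and those of $Sb_1$ by a fixed polynomial. Lemma \ref{lem:lln} therefore applies as in Step 2, without \eqref{eq:C}, and yields
\[
J_0\to_p\frac{\big(-\cov_0(T_0,r),\ 0,\ 0\big)}{1+\kappa},\qquad
J_1S\to_p\frac{\big(0,\ -\cov_1(T_1,s_0),\ \cov_1(T_1,s_1)\big)}{1+\kappa}.
\]
By Step 3, these are the remaining rows of $\mM^*$. \qed

\subsection*{A.3 Proofs of the Propositions}

Neither proposition is used in the proofs of the theorems.

\begin{proof}[Proof of Proposition \ref{prop:sharp}]
Let $t(x)=\|x-\mu_1\|^2$ and $\bar t=P_N(w_1t)/P_Nw_1$. This is the trace of the updated $\Sigma_1$, so $\partial\bar t/\partial\alpha$ is a sum of $p$ entries of $\dot\mF(\theta)$. By \eqref{eq:jac},
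\[
-(P_Nw_1)\,\partial\bar t/\partial\alpha=P_N\{w_1^2(t-\bar t)\}-P_N\{w_1w_0(t-\bar t)\}.
\]
Lemma \ref{lem:lln} shows that $P_Nw_1\to_p1$, that $\bar t\to_p\mathrm{tr}(\Sigma_1)$, and that the last term tends to $0$ in probability. Put $c=\mathrm{tr}(\Sigma_1)+1$ and fix $R>c$. With probability tending to one we have $\bar t\le c$, and then the first term on the right is at least $P_N\{w_1^2(t-c)I(t\le R)\}$. By the lemma, this lower bound converges in probability to $E_1\{r(t-c)I(t\le R)\}$. If \eqref{eq:C} fails, then $E_1r=\infty$. Since $t-c\ge1$ outside a ball, the last expectation tends to infinity with $R$. Hence $\partial\bar t/\partial\alpha\to_p-\infty$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:radius}]
Differentiate the normal integrals $E_11=1$ and $E_1T_1=\theta_1$ with respect to $\theta_1$. Since $E_1\dot T_1=0$, we get $E_1s_1=0$ and $\cov_1(T_1,s_1)=I_d$. The matrix $S^{-1}JS$ has block rows $N(N+m)^{-1}P_N\{w_1(Sb_1)^\top\}$, $J_0S$ and $J_1S$. By Lemma \ref{lem:lln} and Appendix A.2,
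\[
(1+\kappa)\,S^{-1}JS\to_p
\begin{pmatrix}
1&-E_1s_0^\top&0\\
0&0&0\\
0&-\cov_1(T_1,s_0)&I_d
\end{pmatrix}.
\]
The limit is nonzero and equals its own square, so its spectral radius is $1$. The claim follows because $\rho$ is continuous and $\rho(S^{-1}JS)=\rho(J)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Dempster et~al.(1977)]{dempster1977}
A.~P. Dempster, N.~M. Laird, and D.~B. Rubin.
Maximum likelihood from incomplete data via the EM algorithm.
\emph{Journal of the Royal Statistical Society, Series B}, 39(1):1--38, 1977.

\bibitem[Geweke(1989)]{geweke1989}
J.~Geweke.
Bayesian inference in econometric models using Monte Carlo integration.
\emph{Econometrica}, 57(6):1317--1339, 1989.

\bibitem[Glynn(1990)]{glynn1990}
P.~W. Glynn.
Likelihood ratio gradient estimation for stochastic systems.
\emph{Communications of the ACM}, 33(10):75--84, 1990.

\bibitem[Li et~al.(2024)]{li2024}
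X.~Li, J.~Zhou, and H.~Wang.
Gaussian mixture model with rare events. arXiv:2405.16859, 2024.
Journal version: \emph{Journal of Machine Learning Research}, 25(252):1--40, 2024.

\bibitem[Ma et~al.(2000)]{ma2000}
J.~Ma, L.~Xu, and M.~I. Jordan.
Asymptotic convergence rate of the EM algorithm for Gaussian mixtures.
\emph{Neural Computation}, 12(12):2881--2907, 2000.

\bibitem[Naim and Gildea(2012)]{naim2012}
I.~Naim and D.~Gildea.
Convergence of the EM algorithm for Gaussian mixtures with unbalanced mixing coefficients.
In \emph{International Conference on Machine Learning}, 2012. arXiv:1206.6427.

\bibitem[Peters and Walker(1978)]{peters1978}
B.~C. Peters, Jr. and H.~F. Walker.
An iterative procedure for obtaining maximum-likelihood estimates of the parameters for a mixture of normal distributions.
\emph{SIAM Journal on Applied Mathematics}, 35(2):362--378, 1978.

\bibitem[Redner and Walker(1984)]{redner1984}
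R.~A. Redner and H.~F. Walker.
Mixture densities, maximum likelihood and the EM algorithm.
\emph{SIAM Review}, 26(2):195--239, 1984.

\bibitem[Sula and Zheng(2022)]{sula2022}
E.~Sula and L.~Zheng.
On the semi-supervised expectation maximization. arXiv:2211.00537, 2022.

\bibitem[Wang(2020)]{wang2020}
HaiYing Wang.
Logistic regression for massive data with rare events.
In \emph{International Conference on Machine Learning}, 2020.

\bibitem[Xu and Jordan(1996)]{xu1996}
L.~Xu and M.~I. Jordan.
On convergence properties of the EM algorithm for Gaussian mixtures.
\emph{Neural Computation}, 8(1):129--151, 1996.

\end{thebibliography}

\end{document}
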